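# Lower and upper bounds for gradient methods with an inexact Top-K oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth strongly convex minimization when a method sees only the $k$ largest of the $n$ entries of a gradient computed with a small relative error. We prove that every method, including randomized ones, needs $\widetilde\Omega\left(\frac nk\frac L\mu\ln\frac1\varepsilon\right)$ oracle calls whenever $L/\mu$ is between polylogarithmic and polynomial in $n/k$. Hence compressed gradient descent is optimal up to logarithmic factors, and acceleration is impossible even at the price of any polynomial in $n$. The bound holds even when the Euclidean relative error before compression is at most $\sqrt{k/n}$. In contrast, for quadratic functions and exact entries we give an accelerated method.

## 1. Introduction

The problem under study is
$$\min_{x\in\mathbb R^n}f(x),$$
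where $f$ is $L$-smooth and $\mu$-strongly convex:
$$\tfrac\mu2\|y-x\|_2^2\leqslant f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leqslant\tfrac L2\|y-x\|_2^2. \tag{1}$$
Let $\kappa=L/\mu$, let $x^*$ be the minimizer and $f^*=f(x^*)$. Given $x^0$ with $\|x^0-x^*\|_2\leqslant R$, the goal is a point $\widehat x$ with $f(\widehat x)-f^*\leqslant\varepsilon$.

The Top-K compressor $\mathcal Q_k$ keeps the $k$ entries of largest modulus and sets the others to zero. Ties go to the lowest index. Write $m=n/k$ for the compression ratio and $\partial_a=\partial/\partial x_a$. For $0\leqslant\eta<1$, the *inexact Top-K oracle* is
$$\widetilde\nabla f(x)=\mathcal Q_k(\widehat g(x)),\qquad |\widehat g_a(x)-\partial_af(x)|\leqslant\eta|\partial_af(x)|\quad(1\leqslant a\leqslant n). \tag{2}$$
Our lower bound also respects the condition
$$\|\widehat g(x)-\nabla f(x)\|_2\leqslant\frac{\eta}{\sqrt m}\|\nabla f(x)\|_2. \tag{3}$$

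A *method* is any adaptive, possibly randomized, algorithm that knows $n,k,\eta,L,\mu,R,x^0$ and accesses $f$ only through (2). It may query arbitrary points. No span or memory restriction is imposed.

Gradient descent needs $O(m\kappa\ln\frac1\varepsilon)$ calls. We ask whether any method can replace $\kappa$ by $\sqrt\kappa$, or by any power of $\kappa$ below one.

## 2. Motivation

### 2.1. Rounding followed by compression

Vasin and Gasnikov [1, Section 2] give floating-point arithmetic and Top-K compression as separate sources of relative noise,
$$\|\widetilde\nabla f(x)-\nabla f(x)\|_2\leqslant\alpha\|\nabla f(x)\|_2. \tag{4}$$
Oracle (2) applies one after the other, and it belongs to the same class.

**Proposition 2.1.** *Oracle (2) satisfies (4) with $\alpha^2=1-\frac{(1-\eta)^3}{(1+\eta)m}$.*

The accelerated method of [1] requires $\alpha\leqslant1/3$, so it does not cover substantial compression. However, (2) is much more informative than (4). Every reported entry is almost exact, and every omitted entry has a known bound. One might hope to use this structure.

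### 2.2. Who chooses the coordinates

Under (4) with $\alpha\leqslant\frac13\kappa^{-1/4}$, it is enough to use $O(\sqrt\kappa\ln\frac{LR^2}\varepsilon)$ gradients [2, Theorem 3.2]. Suppose (3) holds, $\eta\leqslant1/3$ and $\kappa\leqslant m^2$. A method that reads $\widehat g(x)$ cyclically, $k$ entries per call, then needs only $O(m\sqrt\kappa\ln\frac{LR^2}\varepsilon)$ calls. In this range, any further cost of (2) comes from the greedy choice of entries.

## 3. Related Work

### 3.1. Compression and greedy coordinates

- The rate of gradient descent with Top-K is given in [5]. For $k=1$ this is the Gauss–Southwell rule, analysed with multiplicative selection errors in [6].
- Random sparsification admits the accelerated complexity $O(m\sqrt\kappa\ln\frac1\varepsilon)$ [7].
- The accelerated greedy coordinate methods of [8, 9] use an additional random coordinate, or rely on a further condition on the iterates.
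- The lower bounds of [10] allow the sender to compress arbitrary vectors, as error feedback does. They have the accelerated dependence on $\kappa$. In (2), only the gradient itself is compressed.

### 3.2. Relative error

- For every $\alpha<1$, the methods of [4] (see [2, Remark 3.1]) use $O\big(\frac{\kappa}{1-\alpha}\ln\frac{LR^2}\varepsilon\big)$ calls in the strongly convex case and $O\big(\frac{LR^2}{(1-\alpha)\varepsilon}\big)$ calls in the convex case.
- Lower bounds for arbitrary errors satisfying (4) are studied in [1, Section 10] and [3]. Such bounds do not transfer to the much narrower class (2).

We know of no earlier result that excludes acceleration for all methods using (2).

Our proof draws on three classical ideas: nested counters as in Klee–Minty cubes [11], the black-box lower bound for LeadingOnes [12], and placing a smaller hard instance near the solution of a larger one [13]. The new step is to realize a nested guessing game by a convex function whose condition number grows only as fast as the cost of the game, up to logarithms.

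## 4. Contribution

- **Optimal complexity** (Theorems 5.1 and 6.1). For fixed $\eta>0$ and $\mathrm{polylog}(m)\leqslant\kappa\leqslant\mathrm{poly}(m)$, the complexity of oracle (2) is
$$\widetilde\Theta\left(\frac nk\cdot\frac L\mu\cdot\ln\frac1\varepsilon\right),$$
where the tilde hides powers of $\ln n$.
- **Convex functions** (Corollary 6.2). In the corresponding range the complexity is $\widetilde\Theta\big(\frac nk\frac{LR^2}\varepsilon\big)$.
- **Quadratic functions** (Theorem 7.1). For $\eta=0$, acceleration is possible.

The lower bound concerns worst-case errors, not a particular rounding mode. We do not settle the case $\eta=0$ for non-quadratic functions, and we have not optimized the logarithmic factors. All proofs are in the Appendix.

## 5. Gradient descent

The following routine variant of [5, 6] serves as the benchmark.

**Theorem 5.1.** *Under (1) and (2), the iteration $x^{t+1}=x^t-\frac1{(1+\eta)L}\widetilde\nabla f(x^t)$ satisfies*
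$$f(x^N)-f^*\leqslant\left(1-\left(\frac{1-\eta}{1+\eta}\right)^2\frac1{m\kappa}\right)^N\frac{LR^2}2.$$

## 6. Lower Bounds

**Theorem 6.1.** *For each integer $\ell\geqslant1$ there is $m_0$ with the following property. Let $m=n/k\geqslant m_0$, $0<\eta<1$, and*
$$\Lambda:=\eta^{-(2\ell+1)}(\ln m)^{\ell^2+3\ell}\leqslant\kappa\leqslant m^\ell.$$
*For every $N$ and every method making at most $N$ calls, there are a $C^2$ function $f$ satisfying (1) and $\|x^0-x^*\|_2\leqslant R$, and a fixed map $\widehat g$ satisfying (2) and (3), such that with probability at least $1/2$,*
$$f(\widehat x)-f^*\geqslant\frac{\mu R^2}{\Lambda}\;n^{-(2\ell+4)\lfloor\Lambda N/(m\kappa)\rfloor}.$$

**Corollary 6.2.** *Consider methods that reach accuracy $\varepsilon$ with probability greater than $1/2$ on every instance.*

1. *In the setting of Theorem 6.1, for every $\varepsilon<\mu R^2/\Lambda$ they need*
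$$N\geqslant\frac{m\kappa}{\Lambda}\left\lceil\frac{\ln(\mu R^2/(\Lambda\varepsilon))}{(2\ell+4)\ln n}\right\rceil.$$
2. *On convex $L$-smooth functions, if $m\geqslant m_0$ and $2\Lambda^2\leqslant LR^2/\varepsilon\leqslant m^\ell$, they need $N\geqslant\frac{m}{2\Lambda^2}\frac{LR^2}\varepsilon$.*
3. *For fixed $\eta>0$, no such method has complexity $O\big(n^b\kappa^p\ln^b\frac{LR^2}\varepsilon\big)$ with constants $b$ and $p<1$.*

**Remark 6.1.** The hard function hides a word of $d$ signs, and the oracle reveals only the first sign that the query gets wrong. Each new guess switches on a fresh hidden word in stiffer coordinates. Its gradient entries have almost the same size, so a small error lets them occupy all $k$ places until that word is found. One such level multiplies the cost by $d/2$ and the condition number by $d\cdot\mathrm{polylog}(m)$.

**Remark 6.2.** Take $k=1$, $\eta=1/2$ and $n=\lfloor1/(12(1-\alpha^2))\rfloor$. By Proposition 2.1, Corollary 6.2 then applies to (4). So the bound $\frac\kappa{1-\alpha}\ln\frac1\varepsilon$ of [4] is optimal up to logarithms, jointly in $\kappa$ and $\alpha$, when $\alpha\to1$ and $\kappa$ is between polylogarithmic and polynomial in $1/(1-\alpha)$.

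## 7. Quadratic functions

**Theorem 7.1.** *Let $\eta=0$, $n\geqslant2$, $\varepsilon\leqslant LR^2/2$, and let $f$ be quadratic and satisfy (1). A randomized method reaches accuracy $\varepsilon$ with probability at least $1-1/n$ using*
$$O\left(m^2\sqrt\kappa\,\ln(n\kappa)+m\sqrt\kappa\,\ln\frac{LR^2}\varepsilon\right)$$
*calls.*

## Appendix A. Auxiliary lemmas

The letter $C$ denotes absolute constants. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

**Lemma A.1.** *For $0<\theta\leqslant1/8$ there is $\beta\in C^1(\mathbb R)$ with $\theta\leqslant\beta'\leqslant8$ such that*
$$\beta(t)=t\ \ (|t|\geqslant1),\qquad\beta(1/4)=-1+2\theta,\qquad\beta(t)=t-\tfrac12\ \ (\tfrac38\leqslant t\leqslant\tfrac58).$$

*Proof.* The required mean slopes on $[-1,\frac14]$, $[\frac14,\frac38]$ and $[\frac58,1]$ are $\frac85\theta$, $7-16\theta$ and $\frac73$. All lie strictly between $\theta$ and $8$, so a continuous derivative with these means exists. ∎

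Put $\pi(t)=\int_0^t(\beta(u)-u)\,du$. Then $|\pi|\leqslant2$ and $|\pi'|\leqslant2$.

The next lemma reads a word of signs from a real vector smoothly, with derivative bounds independent of the dimension.

**Lemma A.2.** *Let $2^{G-1}>d$. There are smooth functions $\omega_{c,w}:\mathbb R^d\to[0,1]$, indexed by colours $c\in\{0,\dots,G-1\}$ and words $w\in\{\pm1\}^d$, with these properties.*

1. *Functions of the same colour have disjoint supports.*
2. *$\|\nabla\omega_{c,w}\|_2\leqslant C$ and $\|\nabla^2\omega_{c,w}\|_{\rm op}\leqslant C$.*
3. *Each $y$ has a label $(c,w)$ such that $\omega_{c,w}(y)=1$, and $w_i=\operatorname{sign}y_i$ whenever $|y_1|,\dots,|y_i|\geqslant1/2$.*
4. *For each $u\in\{\pm1\}^d$, each $\omega_{c,w}$ is identically $0$ or identically $1$ in a neighbourhood of $\{y:u_iy_i\geqslant1/2\ \forall i\}$.*

*Proof.* Let $\phi(t)=6\chi(2-4|t|)$. It equals $6$ for $|t|\leqslant1/4$ and vanishes for $|t|\geqslant1/2$. Set $y_i=0$ for $i>d$, and define the nondecreasing sequence $t_r=\sum_{i\leqslant r}\phi(y_i)$. For a dyadic interval $I=[p,q]\subseteq[0,2^{G-1}]$ of length $2^c$, put $r=\lfloor(p+q)/2\rfloor$ and
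$$\Omega_I(y)=\chi(2-t_p)\,\chi(5-t_r)\,\chi(t_q-3).$$

On its support, $t_p\leqslant2$ and $t_q\geqslant3$. By monotonicity, distinct intervals of equal length give disjoint supports. Also $t_r\leqslant5$ there, so $r\leqslant d$ and $|y_i|>1/4$ for $i\leqslant r$. Hence the word
$$w_I(y)=(\operatorname{sign}y_1,\dots,\operatorname{sign}y_r,1,\dots,1)$$
is locally constant near the support. The functions
$$\omega_{c,w}(y)=\sum_{|I|=2^c}\Omega_I(y)\,\mathbf 1[w_I(y)=w]$$
are therefore smooth and satisfy property 1.

Since $\phi\geqslant0$ and $\phi''$ is bounded, $(\phi')^2\leqslant C\phi$. Thus $\|\nabla t_r\|_2^2\leqslant Ct_r$ and $\|\nabla^2t_r\|_{\rm op}\leqslant C$. Each factor of $\Omega_I$ has nonzero derivatives only where the corresponding sum is at most $5$. This gives property 2.

For property 3, bisect starting from $[0,2^{G-1}]$, maintaining $t_p\leqslant1$ and $t_q\geqslant4$. Stop if $q=p+1$ or $1<t_r<4$. Otherwise pass to the half that preserves the two inequalities. At termination $\Omega_I(y)=1$ and $t_{r+1}>0$. Take the label $(\log_2|I|,w_I(y))$. If $|y_1|,\dots,|y_i|\geqslant1/2$, then $t_i=0$, so $i\leqslant r$, as required.

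On the set in property 4, the signs are fixed and each $t_r$ is a fixed multiple of $6$. Every factor is then locally constant with value $0$ or $1$. ∎

## Appendix B. Gradient descent missing proofs

*Proof of Proposition 2.1 and Theorem 5.1.* Write $g=\nabla f(x)$ and $\widetilde g=\widetilde\nabla f(x)$, and let $J$ be the selected set. By (2),
$$(1+\eta)^2\|g_J\|_2^2\geqslant\|\widetilde g\|_2^2\geqslant\frac{\|\widehat g\|_2^2}m\geqslant\frac{(1-\eta)^2}m\|g\|_2^2.$$
Together with $\|\widetilde g-g\|_2^2\leqslant\|g\|_2^2-(1-\eta^2)\|g_J\|_2^2$, this proves the proposition.

Also $\langle g,\widetilde g\rangle\geqslant\|\widetilde g\|_2^2/(1+\eta)$. By smoothness, one step decreases $f$ by at least $\|\widetilde g\|_2^2/(2L(1+\eta)^2)$. Now apply $\|g\|_2^2\geqslant2\mu(f(x)-f^*)$. ∎

## Appendix C. Lower bounds missing proofs

Fix integers $\ell\geqslant1$, $G\geqslant2$ and $1\leqslant d\leqslant d_0$, and reals $0<\theta\leqslant1/8$ and $B$. Put $N_0=\frac{d_0}{64}(d/2)^\ell$. Assume
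$$2^{G-1}>d_0,\quad 8kd_0G^\ell\leqslant n,\quad B\geqslant\frac{C_1dG}{\theta^2},\quad(N_0+1)e^{-d_0/32}\leqslant\frac18, \tag{5}$$
where $C_1\geqslant4$ is a sufficiently large absolute constant. The parameters are chosen in Section C.4.

### C.1. The basic function

A *group* of depth $j\in\{0,\dots,\ell\}$ is a sequence of $j$ colours. The group of depth zero owns $d_0$ *blocks*, and every other group owns $d$ blocks. Blocks are disjoint sets of $4k$ coordinates. They fit in $\mathbb R^n$ by (5), and the remaining coordinates are *spare*.

Let $\lambda_a=B^j$ for coordinates of depth $j$, and $\lambda_a=1$ for spare ones. Put $D=\operatorname{diag}(\lambda_a)$ and $z=Dx$. For a group $\Gamma$, define the vector $y^\Gamma$ by
$$y_i^\Gamma=\frac1{4k}\sum_{a\in\text{block }i\text{ of }\Gamma}\big(\chi(4z_a)-\chi(-4z_a)\big).$$
For $u=\pm1$ we have:
$$\text{if at most $k$ coordinates of block $i$ satisfy }uz_a<\tfrac14,\text{ then }uy_i^\Gamma\geqslant\tfrac12. \tag{6}$$

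A *node* of depth $|v|=j$ is a sequence $v=((c_0,w_0),\dots,(c_{j-1},w_{j-1}))$. Here $w_t$ has one sign for each block of $\Gamma_t=(c_0,\dots,c_{t-1})$. The node lives in the group $\Gamma_j$ and uses its blocks. Its weight is
$$W_v=\prod_{t<j}\omega_{c_t,w_t}(y^{\Gamma_t}).$$
The empty node is the *root*, with weight $1$. By Lemma A.2(1), distinct nodes of one group have weights with disjoint supports.

A *secret* $\sigma$ assigns a sign $\sigma_i^v$ to each block $i$ of each node $v$. Define
$$f_\sigma(x)=\frac12\langle Dx,x\rangle+\sum_vB^{-|v|}W_vP_v,\qquad P_v=\sum_i\ \sum_{a\in\text{block }i\text{ of }v}\pi(\sigma_i^vz_a).$$
The weights do not depend on $\sigma$.

**Lemma C.1.** *We have $\frac\theta2D\preceq\nabla^2f_\sigma\preceq9D$. Moreover:*

1. *If $|z_a|\geqslant1$, then $\partial_af_\sigma=z_a$.*
2. *If $|z_a|\leqslant1$, then $|\partial_af_\sigma|\leqslant1+\theta/2$.*
3. *If $W_v=1$, $a$ is in block $i$ of $v$, and $\sigma_i^vz_a<1/4$, then $\sigma_i^v\partial_af_\sigma\leqslant-1+5\theta/2$.*

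*Proof.* Let dots denote derivatives along a direction $\xi$ in the variables $z$. By Cauchy–Schwarz,
$$\|\dot y^\Gamma\|_2\leqslant C\|\xi_\Gamma\|_2/\sqrt k,\qquad\|\ddot y^\Gamma\|_2\leqslant C\|\xi_\Gamma\|_2^2/k.$$
For a node of depth $j\geqslant1$, Lemma A.2(2) and the product rule give
$$|\dot W_v|\leqslant\frac C{\sqrt k}\sum_{t<j}\|\xi_{\Gamma_t}\|_2,\qquad|\ddot W_v|\leqslant\frac Ck\Big(\sum_{t<j}\|\xi_{\Gamma_t}\|_2\Big)^2,\qquad\Big|\frac{\partial W_v}{\partial z_a}\Big|\leqslant\frac Ck.$$
Also $|P_v|\leqslant8kd$ and $|\dot P_v|\leqslant4\sqrt{kd}\,\|\xi_{\Gamma_j}\|_2$.

*Gradient.* Let $a$ be in block $i$ of a group. Let $v$ be the node of this group with nonzero weight, or any of its nodes if there is none. Then
$$\partial_af_\sigma=(1-W_v)z_a+W_v\sigma_i^v\beta(\sigma_i^vz_a)+e_a, \tag{7}$$
where $e_a$ comes from differentiating the weights of deeper nodes. There are at most $G^t$ groups $t$ levels below, and at most one node of each contributes. Hence
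$$|e_a|\leqslant Cd\sum_{t\geqslant1}(G/B)^t\leqslant\theta/2.$$
Also $e_a=0$ when $|z_a|\geqslant1/4$. On spare coordinates $\partial_af_\sigma=z_a$. Claims 1–3 now follow from Lemma A.1.

*Hessian.* Let $Q=\sum_a\xi_a^2/\lambda_a=\langle D\dot x,\dot x\rangle$. The terms of $\ddot f_\sigma$ in which no weight is differentiated sum to a value in $[\theta Q,8Q]$, because $1+W_v\pi''=1-W_v+W_v\beta'$.

For a group $\Gamma$ of depth $j$ with ancestors $\Gamma_0,\dots,\Gamma_{j-1}$, put
$$p_\Gamma=B^{-j/2}\|\xi_\Gamma\|_2,\qquad q_\Gamma=\sum_{t=1}^jB^{-t/2}p_{\Gamma_{j-t}}.$$
The remaining terms satisfy
$$\sum_vB^{-|v|}\big|2\dot W_v\dot P_v+\ddot W_vP_v\big|\leqslant C\sum_\Gamma\big(\sqrt d\,p_\Gamma q_\Gamma+d\,q_\Gamma^2\big).$$
We have $\|p\|_2^2\leqslant Q$. A group has at most $G^t$ descendants $t$ levels below, so the triangle inequality gives
$$\|q\|_2\leqslant\sum_{t\geqslant1}(G/B)^{t/2}\sqrt Q\leqslant2\sqrt{GQ/B}.$$
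The remainder is thus at most $C(\sqrt{dG/B}+dG/B)Q\leqslant\theta Q/2$. ∎

Declare the root *final*. A child $(c,w)$ of a final node $v$ is final if $\omega_{c,w}(\sigma^v)=1$. Each group has at most one final node. Define $x_\sigma$ by $z_a=\sigma_i^v/2$ on block $i$ of each final node $v$, and $z_a=0$ elsewhere. Put
$$\zeta=D(x-x_\sigma),\qquad E=\{a:|\zeta_a|>1/8\}.$$
Call $x$ *near* if fewer than $k$ coordinates satisfy $|\zeta_a|\geqslant1/16$.

**Lemma C.2.**

1. *If $|E|\leqslant k$, then $\nabla^2f_\sigma(x)$ is diagonal. For $a\notin E$ we have $\partial_af_\sigma=\zeta_a$ and $\partial_a^2f_\sigma=\lambda_a$. For $a\in E$ we have $|\partial_af_\sigma|>1/8$.*
2. *If $x$ is not near, at least $k$ entries of $\nabla f_\sigma(x)$ have modulus at least $1/16$.*

*Proof.* First suppose every block of every final node meets $E$ in at most $k$ coordinates. By (6) and Lemma A.2(4), in a neighbourhood of $x$ final nodes have weight $1$ and all other nodes have weight $0$. So $f_\sigma$ is separable there, with partial derivatives $\sigma_i^v\beta(\sigma_i^vz_a)$ or $z_a$. Both conclusions follow from Lemma A.1.

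Otherwise $|E|>k$, and only claim 2 is at issue. Choose a final node of least depth with a block containing more than $k$ coordinates of $E$. The same argument applied to its ancestors shows that its weight is $1$. By (7), these coordinates satisfy $|\partial_af_\sigma|\geqslant1/8-\theta/2\geqslant1/16$. ∎

### C.2. The guessing game

A point $x$ determines a *chain* $v_0,\dots,v_\ell$ that does not depend on $\sigma$. Start at the root. Let $(c_j,w_j)$ be the label of $y^\Gamma$ from Lemma A.2(3), where $\Gamma$ is the group of $v_j$. For $j<\ell$, append this label to obtain $v_{j+1}$. All nodes of the chain have weight $1$.

A coordinate $a$ in block $i$ of $v$ is *wrong* if $\sigma_i^vz_a<1/4$. A block is *wrong* if it has at least $k$ wrong coordinates. The point $x$ is *successful* if at most $d_0/4$ blocks of the root are wrong.

Define an answer $\mathcal A_\sigma(x)$ as follows. It is zero if no node of the chain has a wrong block. Otherwise, take the deepest such node $v$ and its first wrong block $i$. Put
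$$\tau=1+2\theta,\qquad\Phi=\{a:|z_a|\geqslant\tau\}.$$
Let $J$ consist of the first $\max\{0,k-|\Phi|\}$ wrong coordinates of this block outside $\Phi$. Then $\mathcal A_\sigma(x)$ is $\mathcal Q_k$ applied to the vector that equals $z$ on $\Phi$, equals $-\sigma_i^v\tau$ on $J$, and is zero elsewhere.

**Lemma C.3.** *Let the signs of $\sigma$ be independent and uniform. Suppose an algorithm makes at most $N_0$ queries to $\mathcal A_\sigma$ and then names one more point. The probability that any of these points is successful is at most $1/4$.*

*Proof.* We disclose a growing prefix of each word $\sigma^v$. The operation $\mathrm{Test}(v,w)$ discloses further signs, one at a time, as long as signs remain and the disclosed prefix agrees with $w$. Conditionally on the past, it discloses at most two signs in expectation. Repeating a test discloses nothing.

At each query, run $\mathrm{Test}(v_\ell,w_\ell)$. Then, for $j=\ell-1,\dots,0$, run $\mathrm{Test}(v_j,w_j)$ if $\sigma^{v_{j+1}}$ is fully disclosed.

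The disclosed signs determine the answer. Indeed, suppose the first $i$ blocks of $v_j$ are not wrong. By (6) and Lemma A.2(3), $w_j$ agrees with $\sigma^{v_j}$ in those positions. After its test, all signs up to and including the first wrong block are therefore known. If there is no wrong block, the whole word is known and the parent is tested. Going upward from $v_\ell$ identifies $v$, $i$ and $\sigma_i^v$ in the definition of $\mathcal A_\sigma$. Consequently, the undisclosed signs remain independent and uniform.

Let $X_j$ count all signs disclosed at depth $j$. Then $\mathbb EX_\ell\leqslant2N_0$. Distinct tests at depth $j<\ell$ require distinct fully disclosed nodes at depth $j+1$. There are at most $X_{j+1}/d$ such nodes, so $\mathbb EX_j\leqslant\frac2d\mathbb EX_{j+1}$. Hence
$$\mathbb EX_0\leqslant2N_0(2/d)^\ell=d_0/32,\qquad\mathbb P(X_0>d_0/4)\leqslant1/8.$$

Consider a point chosen when $b\leqslant d_0/4$ root signs are known. By (6), success requires guessing at least $3d_0/4-b$ of the other $d_0-b$ signs. This exceeds the mean by at least $d_0/8$. By Hoeffding's inequality it has probability at most $e^{-d_0/32}$. A union bound and (5) finish the proof. ∎

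### C.3. Repeating the game at smaller scales

Let $0<\rho\leqslant c\theta/(nB^\ell)$, with $c$ a sufficiently small absolute constant. Take secrets $\sigma(1),\dots,\sigma(S)$ and write $f_s=f_{\sigma(s)}$. At *stage* $s$, the notions $\zeta$, $E$, near and successful refer to $\sigma(s)$. Put
$$x'=\frac{x-x_{\sigma(s)}}\rho,\qquad\gamma_s(x)=\chi\Big(k-\sum_a\chi(16|\zeta_a|-1)\Big),$$
so that $Dx'=\zeta/\rho$. Set $F_S=f_S$ and define backwards
$$\Theta_{s+1}(x)=F_{s+1}(x)-\tfrac12\langle Dx,x\rangle,\qquad F_s(x)=f_s(x)+\rho^2\gamma_s(x)\Theta_{s+1}(x').$$

**Lemma C.4.** *For every $s$,*
$$\tfrac\theta4D\preceq\nabla^2F_s\preceq10D,\qquad\|\nabla F_s-\nabla f_s\|_\infty\leqslant5\rho\leqslant\theta/2,$$
*and $\partial_aF_s=z_a$ whenever $|z_a|\geqslant1$.*

*Proof.* We use backward induction, adding the claims $|\Theta_s|\leqslant4n$ and $\|\nabla\Theta_s\|_\infty\leqslant4$. The function $f_s-\frac12\langle Dx,x\rangle$ satisfies these with $2n$ and $3$. With Lemma C.1, this covers $s=S$.

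The first and second partial derivatives of $\gamma_s$ are bounded by $CB^\ell$ and $CB^{2\ell}$. Thus
$$\|\nabla F_s-\nabla f_s\|_\infty\leqslant4\rho+CnB^\ell\rho^2\leqslant5\rho,$$
and the two added claims follow. If $|z_a|\geqslant1$, then $|\zeta_a|\geqslant1/2$. Both $\partial_a\gamma_s(x)$ and $\partial_a\Theta_{s+1}(x')$ vanish, so $\partial_aF_s=z_a$.

The Hessian needs checking only on the support of $\gamma_s$, where $|E|\leqslant k$. The rows and columns of $\nabla^2\Theta_{s+1}(x')$ indexed by $E$ vanish. By Lemma C.2(1),
$$M=\nabla^2f_s(x)+\gamma_s(x)\nabla^2\Theta_{s+1}(x')$$
is block diagonal. On $E$ it agrees with $\nabla^2f_s(x)$. Off $E$ it agrees with $(1-\gamma_s)D+\gamma_s\nabla^2F_{s+1}(x')$.

If $x$ is near, then $\gamma_s=1$ in a neighbourhood. So $\nabla^2F_s=M$, and induction applies.

If $x$ is not near, at least $k$ entries of $Dx'$ have modulus greater than $1$. Then $F_{s+1}=f_{s+1}$ around $x'$, because either $s+1=S$ or $\gamma_{s+1}$ vanishes there. Hence $\frac\theta2D\preceq M\preceq9D$. The terms containing derivatives of $\gamma_s$ have operator norm at most $Cn(B^\ell\rho+nB^{2\ell}\rho^2)\leqslant\theta/4$. Since $D\succeq I$, the claim follows. ∎

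We now define the inexact gradient $\widehat g^s(x)$ of $F_s$, in four cases.

- **(I) $x$ is not successful.** Take $\nabla F_s(x)$ and replace its entries on $J$ by $-\sigma_i^v\tau$, with $J,v,i$ as in the definition of $\mathcal A_{\sigma(s)}(x)$.
- **(II) $x$ is successful and $s=S$.** Use $\nabla F_S(x)$.
- **(III) $x$ is successful but not near, and $s<S$.** Use $\partial_af_s(x)$ where $|\partial_af_s(x)|\geqslant1/32$, and $\partial_aF_s(x)$ elsewhere.
- **(IV) $x$ is successful and near, and $s<S$.** Use $\partial_af_s(x)$ on $E$, and $\rho\,\widehat g_a^{s+1}(x')$ off $E$. We say that the point *proceeds* to stage $s+1$, as $x'$.

Put
$$\Delta^s=\widehat g^s-\nabla F_s,\qquad\Psi_s=\sum_a\lambda_a^{-1}\min\{1,(\partial_aF_s)^2\}.$$

**Lemma C.5.** *At every point,*
$$|\Delta_a^s|\leqslant8\theta|\partial_aF_s|,\qquad\|\Delta^s\|_2^2\leqslant\frac{400\theta^2}{d_0}\Psi_s. \tag{8}$$
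*Unless the recursion ends in case (II), $\Psi_s\geqslant\rho^{2(S-s)}kd_0/16$. The vector $\mathcal Q_k(\widehat g^s(x))$ equals $\mathcal A_{\sigma(s)}(x)$ in case (I) and $\mathcal Q_k(\nabla f_s(x))$ in case (III). In case (IV) it is determined by $x$, $\sigma(s)$ and $\mathcal Q_k(\widehat g^{s+1}(x'))$.*

*Proof.* We use backward induction, together with the property
$$\widehat g_a^s=z_a\ \text{ if }|z_a|\geqslant2,\qquad|\widehat g_a^s|\leqslant2\ \text{ otherwise}. \tag{9}$$
In cases (I)–(III), property (9) follows from Lemmas C.1 and C.4. Case (II) has no error.

*Case (I).* By the same lemmas, the true gradient equals $z$ on $\Phi$, and its other entries have modulus less than $\tau$. So the compressed vector is $\mathcal A_{\sigma(s)}(x)$. On $J$ we have $-\sigma_i^v\partial_aF_s\in[1-3\theta,\tau)$. Thus at most $k$ entries change, each by at most $5\theta\leqslant8\theta|\partial_aF_s|$.

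The root has at least $kd_0/4$ wrong coordinates, each with $\lambda_a=1$ and $|\partial_aF_s|\geqslant1/2$. Therefore $\Psi_s\geqslant kd_0/16$. Since $\|\Delta^s\|_2^2\leqslant25\theta^2k$, we obtain (8).

*Case (III).* By Lemma C.2(2), at least $k$ entries of $\nabla f_s$ have modulus at least $1/16$. The entries taken from $\nabla F_s$ have modulus below $1/32+5\rho<1/16$. So the compressed vector is $\mathcal Q_k(\nabla f_s)$.

Each error is at most $5\rho$ and occurs only where $|\partial_aF_s|\geqslant1/40$. Moreover $\Psi_s\geqslant1/(1600B^\ell)$ and $\|\Delta^s\|_2^2\leqslant25n\rho^2$. The choice of $\rho$ and $kd_0\leqslant n$ give (8) and $\Psi_s\geqslant\rho^2kd_0/16$.

*Case (IV).* Here $\gamma_s=1$ around $x$. By Lemma C.2(1), $\partial_aF_s(x)=\rho\,\partial_aF_{s+1}(x')$ off $E$. On $E$ it equals $\partial_af_s(x)$ and has modulus greater than $1/8$. Hence $\Delta^s$ equals $\rho\Delta^{s+1}(x')$ off $E$ and zero on $E$, while $\Psi_s(x)\geqslant\rho^2\Psi_{s+1}(x')$. This transfers (8) and the lower bound on $\Psi$.

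By (9) at stage $s+1$, the entries of $\widehat g^s(x)$ off $E$ have modulus at most $1/8$. Every coordinate with $|z_a|\geqslant1$ lies in $E$, where the entries are exact, so (9) holds at stage $s$. Finally, the fewer than $k$ entries on $E$ are the largest in both $\widehat g^s(x)$ and $\widehat g^{s+1}(x')$, and the other entries are proportional. The same indices are therefore selected in both vectors. ∎

### C.4. Proof of Theorem 6.1

*Parameters.* Choose
$$G=\lceil\log_2m\rceil+1,\qquad d_0=\Big\lfloor\frac m{8G^\ell}\Big\rfloor,\qquad\theta=\frac\eta{20}\sqrt{\frac{d_0}m},$$
$$B=\Big(\frac{\theta\kappa}{40}\Big)^{1/\ell},\qquad d=\Big\lfloor\frac{\theta^2B}{C_1G}\Big\rfloor,\qquad\rho=n^{-(\ell+2)}.$$
All estimates below hold once $m\geqslant m_0(\ell)$. We have $d_0\geqslant m/(16G^\ell)$ and $\theta\geqslant\eta G^{-\ell/2}/80$. The assumption $\kappa\geqslant\Lambda$ gives $d\geqslant1$. The assumption $\kappa\leqslant m^\ell$ gives $B\leqslant m$, and hence $d\leqslant d_0$. Since $N_0\leqslant m^{\ell+1}$, all conditions (5) hold. The condition on $\rho$ holds because $\theta/B^\ell=40/\kappa\geqslant n^{-\ell}$. Finally,
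$$N_0\geqslant\frac m{1024G^\ell}\cdot\frac{\theta^{2\ell+1}\kappa}{40(4C_1G)^\ell}\geqslant\frac{2m\kappa}\Lambda,$$
since the total power of $G$ lost is $\ell^2+5\ell/2$.

Put $S=\lfloor\Lambda N/(m\kappa)\rfloor+1$, so that $N\leqslant SN_0/2$. Use $f=F_1$, $\widehat g=\widehat g^1$ and $x^0=0$.

*Admissibility.* By Lemma C.4, $f$ satisfies (1) with $\mu=\theta/4$ and $L=10B^\ell$, whose ratio is $\kappa$. Since $\Psi_1\leqslant\|\nabla f\|_2^2$, (8) gives (2) and (3).

Around the origin $\gamma_1=0$, so $\nabla f(0)=\nabla f_1(0)$, which vanishes on spare coordinates. Thus
$$\langle D^{-1}\nabla f(0),\nabla f(0)\rangle\leqslant(1+\theta)^2\,4kd_0\sum_{j\geqslant0}(G/B)^j\leqslant8kd_0.$$
Strong convexity in the norm defined by $D$ gives
$$\|x^*\|_2^2\leqslant\langle Dx^*,x^*\rangle\leqslant128kd_0/\theta^2=:R^2.$$
Translating and rescaling produce any prescribed $x^0,\mu,R$ and preserve (2) and (3).

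*Cost of the stages.* Draw the secrets independently and uniformly. We may assume that the method makes exactly $N$ queries, and we count its output as point $N+1$. Let $T_s$ be the index of the first point that reaches stage $s$ and is successful there, or $\infty$ if there is none. Put $T_0=1$. These indices are nondecreasing.

No point before $T_{s-1}$ reaches stage $s$. By Lemma C.5, every answer before $T_s$ can be computed from $\sigma(1),\dots,\sigma(s-1)$, with one call to $\mathcal A_{\sigma(s)}$ if the point reaches stage $s$. Treat the earlier secrets as internal randomness. Lemma C.3 then gives
$$\mathbb P\big(T_s<\infty,\ T_s-T_{s-1}\leqslant N_0\big)\leqslant1/4.$$
If $T_S\leqslant N+1$, the $S$ increments sum to at most $SN_0/2$. At least $S/2$ of the displayed events must then occur. By Markov's inequality, this has probability at most $1/2$. Averaging over the secrets gives a fixed choice with the same bound over the randomness of the method.

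*Residual.* When $T_S=\infty$, the recursion at the output does not end in case (II). Using $\nabla^2f\preceq10D$ and Lemma C.5,
$$f(\widehat x)-f^*\geqslant\frac{\langle D^{-1}\nabla f(\widehat x),\nabla f(\widehat x)\rangle}{20}\geqslant\frac{\Psi_1(\widehat x)}{20}\geqslant\frac{kd_0}{320}\rho^{2(S-1)}=\frac{\theta\mu R^2}{10240}\rho^{2(S-1)}.$$
Since $\theta/10240\geqslant1/\Lambda$, the theorem follows. ∎

*Proof of Corollary 6.2.* Claim 1 is a rearrangement of the theorem. For claim 2, apply claim 1 with $\mu=2\Lambda\varepsilon/R^2$. For claim 3, take $k=1$, $\kappa=n^\ell$ and $\varepsilon=\mu R^2/(2\Lambda)$ with $\ell(1-p)>b$, and let $n\to\infty$. ∎

## Appendix D. Quadratic functions missing proofs

*Proof of Theorem 7.1.* Normalize $x^0=0$ and $\mu=R=1$. We use the fast gradient method [14]: started within distance $r$ of the minimizer, it has residual at most $Lr^2(1-\kappa^{-1/2})^t$ after $t$ exact gradients.

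A *probe* for a coordinate set $J$ is a point $w$ together with a known ball around it on which the oracle always reports the entries in $J$. Since $\nabla f$ is affine,
$$\nabla_Jf(x)=\nabla_Jf(w)+t^{-1}\big(\nabla_Jf(w+t(x-w))-\nabla_Jf(w)\big).$$
Taking $t>0$ small, a probe lets us read $\nabla_Jf(x)$ at any $x$ with one call.

Suppose probes cover a set $U$, initially empty, with nonempty complement $V$. Draw $\xi$ uniformly from $[-1,1]^V$, and let $w^*$ minimize $f$ subject to $x_V=\xi$. For $g=\nabla f(w^*)$ we have
$$g_U=0,\qquad g_V=\Sigma(\xi-x_V^*),$$
where $\Sigma\succeq I$ is a Schur complement of the Hessian.

Consider the at most $n^2$ affine functions $g_a$ and $g_a\pm g_b$ of $\xi$, where $a,b\in V$ and $a<b$. Each has a coefficient of modulus at least $n^{-1/2}$. So, with $h=n^{-5}$, all of them have modulus at least $h$, except with probability at most $n^{-5/2}$.

Use the existing probes and the fast gradient method on the coordinates $U$ to find $w$ with $\|w-w^*\|_2\leqslant h/(8\kappa)$. Starting from $(0,\xi)$, the initial distance is $O(\sqrt{n\kappa})$. This takes $O(m\sqrt\kappa\ln(n\kappa))$ calls.

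Within distance $h/(8\kappa)$ of $w$, the gradient differs from $g$ by at most $h/4$. The $\min\{k,|V|\}$ largest entries therefore keep the same indices, all in $V$. One call at $w$ identifies them and gives a new probe.

After $\lceil m\rceil$ rounds the probes cover all coordinates, with total failure probability at most $1/n$. A full exact gradient now costs $\lceil m\rceil$ calls, and a final run of the fast gradient method gives the stated bound. ∎
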